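\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Oja Tracking in One Recursion: A Short Proof of the\\ Post-Burn-In Guarantee for AIM-ZO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The zeroth-order fine-tuning method AIM-ZO \citep{xie2026aimzo} keeps its perturbation subspace up to date with Oja's rule, and its main theorem bounds the distance from this subspace to a drifting eigenspace. The existing proof expands an inverse Gram matrix, applies Freedman's inequality, runs a pathwise induction, and then solves a second recursion for the mean. \textbf{We give a shorter proof that needs none of these four steps.} Two exact projector identities control one Oja step, and one recursion for an exponential moment yields both the expected error and the failure probability. The argument recovers the full theorem and its high-probability companion, under a weaker parameter condition and with smaller constants.
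\end{abstract}

\section{Introduction}
\label{sec:introduction}

Zeroth-order methods fine-tune language models from loss values alone, so their progress depends on which directions they perturb. \textbf{AIM-ZO} draws these directions from a subspace that Oja's rule \citep{oja1982} learns from forward activations \citep{xie2026aimzo}. Training changes the activations, so the eigenspace being learned moves, and its motion may depend on all earlier samples. Theorem~1 of \citet{xie2026aimzo} shows that, after a warm start, the expected squared tracking error is bounded by a decaying initial error, a lag term, a noise term, and a failure term.

Two obstacles account for most of their proof. \textbf{1)} Orthonormalization makes the update \textbf{nonlinear in the observation}, and they expand it through a matrix inverse. \textbf{2)} The error \textbf{contracts only near the target}, so they analyze the recursion twice: pathwise, to keep the iterates close, and then in expectation. This leads to the question we address:
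\begin{center}
\textit{\textbf{Can the tracking theorem be proved with one recursion and no matrix expansion?}}
\end{center}
We show that it can. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We bound one Oja step through an implicit equation for the change of the projector. The bound takes a few lines and holds for every step size.
\item We bound one exponential moment of the error. A zero limit of the exponent gives the mean, and a positive exponent gives the failure probability. The only probabilistic tools are Jensen's inequality, Markov's inequality, and a union bound.
\item We obtain the original theorem at full strength. Its four parameter conditions are replaced by one that they imply, and its noise constant falls from $32$ to $4$.
\end{itemize}

\section{Related Work}
\label{sec:related}

\textbf{Streaming PCA with a Fixed Target.} \citet{balsubramani2013} analyze the rank-one iteration through its squared sine error and exponential moments. \citet{allenzhu2017} and \citet{huang2021} prove global guarantees for the block iteration, and \citet{pham2026} reduce it to rank one by passing to an exterior power. \citet{shamir2016} and \citet{tang2019} use the same error measure as we do for related block methods. Tang's analysis of Krasulina's method on low-rank data is the nearest in structure. It approximates an inverse Gram matrix, exponentiates the error up to its exit from a neighborhood, applies a maximal inequality, and treats the mean separately. In all these works the target does not move.

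\textbf{Streaming PCA under Drift.} \citet{bienstock2022} study Oja's rule when the covariance has bounded drift, and \citet{luo2026} bound its dynamic regret. The theorem of \citet{xie2026aimzo} concerns individual iterates, allows history-dependent observations, and restricts the drift of the leading eigenspace only. Theirs is the only earlier proof of it that we know. We keep their error measure, their separation of target motion from the update, and their use of an indicator to discard escaped trajectories. Our Lemma~\ref{lem:gap} is the local form of their eigengap inequality, which we prove again by reducing it to the familiar rank-one calculation.

\textbf{Moment Recursions and Projector Perturbation.} Deriving exponential moments from a drift condition is classical \citep{hajek1982}. The recursive form used here follows \citet{harvey2019} and \citet[Proposition~29]{cutler2023}, who apply it to convex stochastic optimization, the latter with a moving minimizer. Multiplying a perturbed matrix by its complementary projector is likewise a standard device in perturbation theory \citep{stewart1977}. Our contribution is to combine these ideas into a short proof; we do not invoke the results of these papers.

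\section{Methodology: Implicit Steps and One Moment Bound}
\label{sec:method}

\subsection{Notation and setup}

Fix integers $1\le K<d$ and $T\ge1$, a step size $\eta>0$ (written $\eta_q$ by \citealp{xie2026aimzo}), and a filtration $(\F_t)_{t\ge0}$. The observation $S_t\succeq0$ is an $\F_t$-measurable $d\times d$ matrix; in AIM-ZO it is the Gram matrix of a batch of activations. Starting from an orthonormal basis $Q_0\in\R^{d\times K}$, Oja's rule sets
\begin{equation}
Q_t=\operatorname{qf}\bigl((I+\eta S_t)Q_{t-1}\bigr),\qquad P_t=Q_tQ_t^\top,
\label{eq:oja}
\end{equation}
where $\operatorname{qf}$ orthonormalizes the columns. The target $P_{\star,t}$ projects onto the leading $K$-dimensional eigenspace of $M_t=\E[S_t\mid\F_{t-1}]$. The initial basis $Q_0$ and initial target $P_{\star,0}$ are $\F_0$-measurable. We measure the error by
\[
\varepsilon_{{\rm trk},t}=\|P_t-P_{\star,t}\|_2,\qquad
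\Phi_t=\tfrac12\|P_t-P_{\star,t}\|_F^2 .
\]

All projectors are orthogonal. For rank-$K$ projectors $P,P'$ and any $d\times d$ matrix $A$,
\begin{equation}
\begin{gathered}
\|P-P'\|_2=\|(I-P')P\|_2,\qquad |\tr(PA)|\le K\|A\|_2,\\
\tfrac12\|P-P'\|_F^2=K-\tr(PP')=\|(I-P')P\|_F^2 .
\end{gathered}
\label{eq:facts}
\end{equation}
The first is the textbook formula for the distance between subspaces of equal dimension \citep[Section~2.5]{golub2013}. The others follow by writing out the traces. In particular, $\varepsilon_{{\rm trk},t}^2\le\min\{1,\Phi_t\}$.

\subsection{Proof strategy}

Let $P$ and $P^+$ be consecutive projectors and $S$ the observation between them. An explicit formula for $P^+$ contains a matrix inverse. We use only two equations that $P^+$ satisfies:
\[
(I-P^+)(I+\eta S)P=0,\qquad (P^+)^2=P^+ .
\]
They bound both the size of the change in error and its conditional mean. This is enough to control an exponential moment, without separating out a martingale. We set the error to zero after it first leaves a neighborhood of the target, so that the moment recursion holds on every trajectory and has to be solved only once.

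\section{Analysis of Post-Burn-In Tracking}
\label{sec:theory}

We state the theorem and check that it contains the original one. The complete proof is in Appendix~\ref{app:proof}.

\subsection{Tracking a drifting subspace}

The two assumptions below are Assumptions~3 and~4 of \citet{xie2026aimzo}.

\begin{assumption}[Warm start]
\label{ass:start}
The event $\mathcal E_0=\{\Phi_0\le\varepsilon_{\rm burn}^2\}$ has probability at least $1-\delta_{\rm init}$.
\end{assumption}

\begin{assumption}[Gap, noise, and drift]
\label{ass:track}
There are constants $\gamma,\Lambda,\Sigma>0$ and $\bar\omega\ge0$ such that, almost surely for each $1\le t\le T$,
\begin{gather*}
\lambda_K(M_t)-\lambda_{K+1}(M_t)\ge\gamma,\qquad
\|P_{\star,t}-P_{\star,t-1}\|_F\le\sqrt2\,\bar\omega,\\
\|S_t\|_2\le\Lambda,\qquad
\E[\|S_t\|_2^2\mid\F_{t-1}]\le\Sigma^2,
\end{gather*}
with eigenvalues listed in decreasing order.
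\end{assumption}

For $0<\delta<1$, put $L=\log(T/\delta)$ and $\kappa=1-\eta\gamma/2$. Define the error floor $B$, variance scale $v$, and deviation $b$ by
\[
B=\frac{4\bar\omega^2}{\eta^2\gamma^2}+\frac{4K\eta\Sigma^2}{\gamma},\qquad
v=\frac{2K^2\eta\Sigma^2}{\gamma},\qquad
b=2\max\bigl\{\sqrt{vL},\,K\eta\Lambda L\bigr\}.
\]

\begin{theorem}[Post-burn-in tracking]
\label{thm:main}
Let Assumptions~\ref{ass:start} and~\ref{ass:track} hold, and suppose that
\begin{equation}
r:=\max\{\varepsilon_{\rm burn}^2,B\}+b\le\tfrac14 .
\label{eq:condition}
\end{equation}
Then $\max_{0\le t\le T}\Phi_t\le r$ with probability at least $1-\delta-\delta_{\rm init}$, and for every $0\le t\le T$,
\begin{equation}
\E\varepsilon_{{\rm trk},t}^2
\le\underbrace{\kappa^t\varepsilon_{\rm burn}^2}_{\text{initial error}}
+(1-\kappa^t)\Biggl[\,\underbrace{\frac{4\bar\omega^2}{\eta^2\gamma^2}}_{\text{lag}}
+\underbrace{\frac{4K\eta\Sigma^2}{\gamma}}_{\text{noise}}\,\Biggr]
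+\underbrace{\delta+\delta_{\rm init}}_{\text{failure}} .
\label{eq:main}
\end{equation}
\end{theorem}

\subsection{Recovering the original statement}
\label{sec:recover}

In our notation, \citet[Appendix~A.1]{xie2026aimzo} set $b_T(\delta)=\sqrt{8vL}+\frac83K\eta\Lambda L$, take $\Sigma\le\Lambda$, and require
\[
\eta\Lambda\le\tfrac18,\qquad
\varepsilon_{\rm burn}^2\le\tfrac1{16},\qquad
\frac{4\bar\omega^2}{\eta^2\gamma^2}\le\tfrac1{16},\qquad
\frac{32K\eta\Lambda^2}{\gamma}+b_T(\delta)\le\tfrac18 .
\]
Since $b\le b_T(\delta)$, these conditions give
\[
r\le r_{\rm safe}^2:=\max\Bigl\{\varepsilon_{\rm burn}^2,\ \frac{4\bar\omega^2}{\eta^2\gamma^2}+\frac{32K\eta\Lambda^2}{\gamma}\Bigr\}+b_T(\delta)
\le\tfrac1{16}+\tfrac18<\tfrac14 .
\]
Theorem~\ref{thm:main} therefore applies and yields their uniform high-probability bound $\Phi_t\le r_{\rm safe}^2$. Their explicit expected bound is Equation~\ref{eq:main} with the larger noise term $32K\eta\Sigma^2/\gamma$ and the larger failure term $K(\delta+\delta_{\rm init})$. The $O(\cdot)$ form displayed in their Theorem~1 follows from $0\le\kappa^t\le e^{-\eta\gamma t/2}$.

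\section{Comparison of the Proofs}
\label{sec:comparison}

Table~\ref{tab:comparison} matches the two arguments stage by stage. The main savings are in the first and last rows. The smaller noise constant comes from the implicit step, whereas the smaller failure term uses only $\varepsilon_{{\rm trk},t}\le1$.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs of the tracking theorem.}
\label{tab:comparison}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}l>{\raggedright\arraybackslash}p{0.42\textwidth}>{\raggedright\arraybackslash}p{0.33\textwidth}@{}}
\toprule
Stage & \citet{xie2026aimzo} & This paper\\
\midrule
One Oja step & Resolvent expansion of the Gram matrix, with five remainder terms and $\eta\|S\|_2\le1/8$ & Two exact identities, with one remainder to estimate and any $\eta>0$\\
Eigengap & Block decomposition and principal angles & Sum of $K$ rank-one calculations\\
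Tail and mean & Martingale decomposition, Freedman's inequality, pathwise induction, and a second, truncated recursion & One truncated exponential-moment recursion\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

The tracking theorem behind AIM-ZO follows from two projector identities, a rank-one eigengap calculation, and one scalar recursion.

Like the original, the result is local: it takes the warm start as given and covers a finite horizon. We make no claim that its dependence on $K$ is optimal, or that the step sizes used in practice satisfy its condition.

\clearpage
\appendix

\section{Proof of the Tracking Theorem}
\label{app:proof}

\subsection{One-step progress}

\begin{lemma}[Implicit Oja step]
\label{lem:step}
Let $P,P_\star$ be rank-$K$ projectors and $S\succeq0$. If $P^+$ is the projector onto the range of $(I+\eta S)P$, then $\xi=\tr(P_\star(P-P^+))$ satisfies
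\[
|\xi|\le K\eta\|S\|_2,\qquad
\xi\le-2\eta\tr\bigl(P_\star(I-P)SP\bigr)+2K\eta^2\|S\|_2^2 .
\]
\end{lemma}

\begin{proof}
Since $I+\eta S$ is invertible, $P^+$ has rank $K$. Put $D=P^+-P$. From $(I-P^+)(I+\eta S)P=0$ we get
\[
DP=-(I-P^+)P=\eta(I-P^+)SP .
\]
Equation~\ref{eq:facts} gives $\|D\|_2\le\eta\|S\|_2$, and hence the first claim. Squaring $P^+=P+D$ gives $D=DP+PD+D^2\succeq DP+PD$, so
\[
-\xi=\tr(P_\star D)\ge2\tr(P_\star DP)
=2\eta\tr\bigl(P_\star(I-P)SP\bigr)-2\eta\tr(P_\star DSP).
\]
The last trace is at most $K\|D\|_2\|S\|_2\le K\eta\|S\|_2^2$.
\end{proof}

\begin{lemma}[Eigengap inequality]
\label{lem:gap}
Let $M$ be symmetric with $\lambda_K(M)-\lambda_{K+1}(M)\ge\gamma>0$, and let $P_\star$ project onto its leading $K$-dimensional eigenspace. If a rank-$K$ projector $P$ has $u:=K-\tr(P_\star P)\le\frac12$, then $\tr(P_\star(I-P)MP)\ge\gamma u/2$.
\end{lemma}

\begin{proof}
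Choose an orthonormal basis $q_1,\dots,q_K$ of the range of $P$ that diagonalizes $PP_\star P$, so that $PP_\star q_i=c_iq_i$. Split $q_i=x_i+y_i$ with $x_i=P_\star q_i$. Then $\|x_i\|^2=c_i$, $\|y_i\|^2=1-c_i$, and $x_i^\top My_i=0$. Since $(I-P)P_\star q_i=(1-c_i)x_i-c_iy_i$,
\[
\tr\bigl(P_\star(I-P)MP\bigr)
=\sum_i\bigl[(1-c_i)\,x_i^\top Mx_i-c_i\,y_i^\top My_i\bigr]
\ge\gamma\sum_ic_i(1-c_i).
\]
Finally $\sum_i(1-c_i)=u\le\frac12$, so every $c_i\ge\frac12$.
\end{proof}

\subsection{Local contraction}

Put $\alpha=1-\kappa=\eta\gamma/2$, so that $\alpha B=\bar\omega^2/\alpha+2K\eta^2\Sigma^2$ and $\alpha v=K^2\eta^2\Sigma^2$. As $M_t\succeq0$, we have $\gamma\le\|M_t\|_2\le\Sigma$. Thus $8\alpha\le B\le\frac14$, and $\alpha\le\frac1{32}$.

Fix $1\le t\le T$ and work on the event $\{\Phi_{t-1}\le\frac14\}\in\F_{t-1}$. Let $u_t=\frac12\|P_{t-1}-P_{\star,t}\|_F^2$ be the error after the target moves and before the update; it is $\F_{t-1}$-measurable. The triangle inequality and Cauchy--Schwarz give
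\[
u_t\le\bigl(\sqrt{\Phi_{t-1}}+\bar\omega\bigr)^2
\le\frac{\Phi_{t-1}}{\kappa}+\frac{\bar\omega^2}{\alpha}
\le\frac1{4\kappa}+\alpha B<\frac12 .
\]
Apply Lemma~\ref{lem:step} with $(P,P_\star,S)=(P_{t-1},P_{\star,t},S_t)$, for which $\xi=\Phi_t-u_t$. Conditional expectation replaces $S_t$ by $M_t$ in the linear term. Lemma~\ref{lem:gap} and $1-2\alpha\le\kappa^2$ then give
\[
\E[\Phi_t\mid\F_{t-1}]\le(1-2\alpha)u_t+2K\eta^2\Sigma^2\le\kappa\Phi_{t-1}+\alpha B .
\]
Let $0<\theta\le1/(K\eta\Lambda)$. Lemma~\ref{lem:step} also gives $|\theta\xi|\le1$ and $\E[\xi^2\mid\F_{t-1}]\le\alpha v$. Using $e^{\theta\xi}\le1+\theta\xi+\theta^2\xi^2$ and then $1+x\le e^x$, we obtain
\begin{equation}
\E[e^{\theta\Phi_t}\mid\F_{t-1}]
\le\exp\bigl(\theta\,\E[\Phi_t\mid\F_{t-1}]+\theta^2\alpha v\bigr)
\le\exp\bigl(\kappa\theta\Phi_{t-1}+\alpha(\theta B+\theta^2v)\bigr).
\label{eq:local}
\end{equation}

\subsection{Exponential-moment recursion}

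Define the decreasing events $A_t=\mathcal E_0\cap\{\Phi_s\le r\text{ for all }0\le s<t\}$, and set $X_t=\Phi_t\mathbf 1_{A_t}$. For $t\ge1$ we have $A_t\in\F_{t-1}$. On $A_t$, we have $X_t=\Phi_t$ and $X_{t-1}=\Phi_{t-1}\le\frac14$, so Equation~\ref{eq:local} applies. Off $A_t$, we have $X_t=0\le X_{t-1}$. In both cases,
\[
\E[e^{\theta X_t}\mid\F_{t-1}]\le\bigl(e^{\theta X_{t-1}}\bigr)^{\kappa}\,e^{\alpha(\theta B+\theta^2v)} .
\]
Take expectations and use the concavity of $x\mapsto x^\kappa$:
\[
\log\E e^{\theta X_t}\le\kappa\log\E e^{\theta X_{t-1}}+(1-\kappa)(\theta B+\theta^2v).
\]
Since $X_0\le\varepsilon_{\rm burn}^2$, it follows that for $0\le t\le T$ and $0<\theta\le1/(K\eta\Lambda)$,
\begin{equation}
\log\E e^{\theta X_t}\le\theta m_t+\theta^2v,\qquad
m_t:=\kappa^t\varepsilon_{\rm burn}^2+(1-\kappa^t)B\le r-b .
\label{eq:mgf}
\end{equation}

\subsection{Failure probability and expected error}

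Take $\theta=2L/b$ in Equation~\ref{eq:mgf}. By the definition of $b$, this choice is admissible and satisfies $\theta^2v\le L$. Markov's inequality gives
\[
\Pr(X_t>r)\le e^{-\theta b+\theta^2v}\le e^{-L}=\delta/T .
\]
On $\mathcal E_0\setminus A_{T+1}$, the first $t$ with $\Phi_t>r$ lies in $\{1,\dots,T\}$ and has $X_t=\Phi_t>r$. A union bound therefore gives $\Pr(A_{T+1}^c)\le\delta+\delta_{\rm init}$, which is the first assertion of Theorem~\ref{thm:main}.

By Jensen's inequality, Equation~\ref{eq:mgf} also gives $\E X_t\le m_t+\theta v$. Letting $\theta\downarrow0$ yields $\E X_t\le m_t$. We have $\varepsilon_{{\rm trk},t}^2\le\Phi_t=X_t$ on $A_{T+1}$, and $\varepsilon_{{\rm trk},t}^2\le1$ everywhere. Hence
\[
\E\varepsilon_{{\rm trk},t}^2\le\E X_t+\Pr(A_{T+1}^c)\le m_t+\delta+\delta_{\rm init},
\]
which is Equation~\ref{eq:main}. \qed

\end{document}
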